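# How Much to Code: The Least Digitization That Reaches the Shannon Limit for Gaussian Sources and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog transmission saves a sensor the energy of digitizing its measurements, but it reaches the Shannon limit only when source and channel are matched. This work determines how much digitization is needed when they are not. The source and the block-fading channel are Gaussian, with finitely many states known at both ends. Distortion is quadratic and block lengths are unrestricted. The encoder is any piecewise-affine map, and its digitization rate is the entropy per sample of the index of the active piece. The receiver is not required to recover that index. For every bandwidth ratio, the least digitization rate that reaches the Shannon limit is found in closed form, both with and without storage of analog samples across slots. It equals an explicit distance between the water-filling profiles of the source and of the channel. The optimal codes use digital bits to select the subspaces in which the analog signal is read and sent. They can need arbitrarily fewer bits, in ratio, than any hybrid code with a fixed analog path. When the channel bandwidth is at least that of the source and analog samples are not stored across slots, the whole distortion-power-digitization region is obtained. This gives the optimal energy-neutral allocation when acquisition energy is proportional to the digitization rate.

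## I. Introduction

A sensor that lives on harvested energy pays for turning its measurements into bits as well as for transmitting them. Castiglione, Simeone, Erkip and Zemen [1] studied how to divide the harvest between these tasks when a data queue connects a source encoder to a channel encoder. They also compared this design with analog transmission, which they treated as free of acquisition energy. Neither design always wins. In their experiments analog transmission is better when the bandwidths of source and channel agree, and digital transmission is better when they differ enough.

These two designs are the ends of a continuum, and in this paper we optimize over all of it. We allow any encoder that is affine once a finite-valued function of the samples is known, and we charge for the entropy of that function. The main question is how small this entropy can be if the distortion is to equal that of the best unrestricted system.

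The case of no digitization is classical. Uncoded transmission is optimal for a white Gaussian source and channel of equal bandwidth [2]. Gastpar, Rimoldi and Vetterli [3] characterized when one need not code, and matching conditions for linear transmission over fading channels are given in [4]. For unmatched pairs, many hybrid digital-analog schemes reach the Shannon limit [5]–[8]. They were designed mainly for robustness or broadcasting. In their standard forms the digital index shifts the analog signal but leaves the linear map unchanged. The general architecture of Minero, Lim and Kim [9] lets the analog map depend on the codeword, and our construction is a high-dimensional relative of it. To our knowledge, the least digital rate that reaches the Shannon limit has not been determined before.

Other related works add finite buffers, deadlines and processing costs to the digital design of [1], see [10], [11]. Our converse borrows several ideas from elsewhere. The output of a good channel code is close in divergence to the optimal output law [12]. A noisy copy of the source is the auxiliary variable of [6]. Weak side information is used to control posterior covariances in [13], [14], and one step uses the exponential mechanism of [15].

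The contributions are as follows, all for the Gaussian model of Sec. II. (*i*) We find the least digitization rate at the Shannon limit, for all bandwidth ratios and all finite state distributions (Sec. III). (*ii*) To prove the converse, we show that near-optimal encoders are nearly affine on the set of sources that the receiver considers plausible (Secs. III-A and III-B). (*iii*) We construct codes that attain the bound. Without analog storage they are causal and use a data queue as in [1] (Sec. III-C). (*iv*) For bandwidth ratio at least one and no analog storage, we find the full trade-off and the optimal use of the harvested energy (Sec. IV).

## II. System Model

Logarithms are natural. We write $\mathsf H$ for entropy, $\mathsf h$ for differential entropy, $\mathbf I$ for the identity matrix, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

Each slot contains $M$ source samples and $N=bM$ real channel uses, where the bandwidth ratio $b>0$ is a fixed rational number. Slot $k$ has observation SNR $Q_k>0$ and channel SNR $H_k>0$. The pair $(Q_k,H_k)$ is stationary and ergodic on a finite set, and $(Q,H)$ has its marginal law. We fix a realization whose empirical frequencies converge to this law, as almost every realization does. The states are known at both ends.

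As in [1, Example 1], the sensor sees i.i.d. $\mathcal N(0,d_{max})$ variables through Gaussian noise. In state $q$ its minimum mean square error (MMSE) estimate is a multiple of the observation and has variance
$$\lambda_q=d_{max}-(1/d_{max}+q)^{-1}.$$
The estimation error adds the same constant to the distortion of every scheme. We omit this constant and take the source blocks to be independent vectors $S_k\sim\mathcal N(0,\lambda_{Q_k}\mathbf I_M)$.

The receiver observes $Y_k=X_k+Z_k$, with independent noise $Z_k\sim\mathcal N(0,\mathbf I_N)$. The signal $X_k$ includes the channel gain, so it costs transmit energy $\|X_k\|^2/H_k$. Over $K$ slots there are $n=KM$ samples, and $S,X,Y,Z$ denote the stacked vectors.

### A. Hybrid Codes

A *hybrid code* consists of a finite-valued measurable function $W=W(S)$, an encoder
$$X=u_W+A_WS, \tag{1}$$
and an arbitrary decoder that estimates $S$ from $Y$. The vectors $u_w$ and matrices $A_w$ are unrestricted. The *digitization rate* is $\mathsf H(W)/n$.

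The code is *slot-wise* if every $A_w$ is block diagonal, with one block per slot. This covers sensors that can store bits, but not analog samples, from one slot to the next.

**Example 1.** Analog transmission has constant $W$. Separate source and channel coding has $A_w=0$, with $W$ the compressed data.

**Example 2.** Consider a circuit made of affine analog operations, switches, arbitrary digital logic and digital-to-analog converters, which makes $c$ comparator decisions. It implements (1) with $W$ the list of decisions, so $\mathsf H(W)\le c\log2$. Our lower bounds therefore bound the number of comparator decisions in every such circuit. Our upper bounds use ideal vector quantizers and do not count the cost of searching a codebook.

### B. Problem Definition

A triple $(D,P,B)$ is *achievable* if there is a sequence of hybrid codes, with $K\to\infty$ and $M$ arbitrary, whose mean square error per sample, mean transmit energy per channel use and digitization rate have upper limits at most $D$, $P$ and $B$. The set of achievable triples is closed.

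Fix $P>0$. The water-filling profiles are
$$a_q=(\lambda_q/\theta-1)^+,\qquad p_h=(\mu h-1)^+,$$
where $\mu$ and $\theta$ solve
$$\mathbb E[p_H/H]=P,\qquad \tfrac12\mathbb E\log(1+a_Q)=\tfrac b2\mathbb E\log(1+p_H)=:C .$$
The Shannon limit is $D^*(P)=\mathbb E\min(\lambda_Q,\theta)$. Let $B^*(P)$ be the least $B$ for which $(D^*(P),P,B)$ is achievable. Let $B^*_{sw}(P)$ be the same quantity for slot-wise codes. A purely digital code needs $B\geq C$.

## III. Digitization at the Shannon Limit

In this section we prove the following result.

**Theorem 3.** *In the model of Sec. II, let $b>0$, $P>0$ and $\Delta(x)=\min(a_Q,x)-b\min(p_H,x)$. Then*
$$B^*(P)=\frac14\int_0^\infty\frac{|\mathbb E\,\Delta(x)|}{(1+x)^2}\,dx,\qquad B^*_{sw}(P)=\frac14\int_0^\infty\frac{\mathbb E\,|\Delta(x)|}{(1+x)^2}\,dx. \tag{2}$$

*Remark 4.* The only effect of analog storage is to move the expectation inside the absolute value. We have $B^*=0$ exactly when $\Pr(a_Q>x)=b\Pr(p_H>x)$ for all $x\ge0$, which is the matching condition for linear coding. With $\beta=\min(1,b)$, the second formula can be written as
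$$B^*_{sw}=C-\frac\beta2\,\mathbb E\log\Big(1+\frac{\min(a_Q,\,bp_H)}{\beta}\Big).$$
For constant states we have $1+a=(1+p)^b$, and both formulas reduce to
$$B^*=\begin{cases}\frac b2\log(1+p)-\frac12\log(1+bp),& b\ge1,\\[2pt] \frac12\log(1+a)-\frac b2\log(1+a/b),& b\le1.\end{cases} \tag{3}$$

We first put the two formulas in a common form. For a nonnegative vector $\mathbf v$, let $\psi_x(\mathbf v)=\sum_i\min(v_i,x)$. For a positive semidefinite matrix, apply $\psi_x$ to the eigenvalues. Then
$$\psi_x(\Sigma)=\min_\Pi\{\operatorname{tr}(\Pi\Sigma)+x\operatorname{tr}(\mathbf I-\Pi)\},\qquad \log\det(\mathbf I+\Sigma)=\int_0^\infty\frac{\psi_x(\Sigma)}{(1+x)^2}dx, \tag{4}$$
where $\Pi$ ranges over orthogonal projections. In particular, $\psi_x$ is concave and monotone in $\Sigma$.

Divide the slots into *groups*. For general codes there is a single group. For slot-wise codes there is one group for each state $(q,h)$. In both cases $A_w$ is block diagonal across groups. Let $\mathbf a^c$ list the values $a_q$ over the samples of group $c$, and let $\mathbf p^c$ list the values $p_h$ over its channel uses. By (4) and the identity $2\min(y,z)=y+z-|y-z|$, each right side in (2) equals $C-R_a$, where
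$$R_a=\lim_{K\to\infty}\frac1{2n}\sum_c\int_0^\infty\frac{\min\{\psi_x(\mathbf a^c),\psi_x(\mathbf p^c)\}}{(1+x)^2}\,dx . \tag{5}$$
Theorem 3 thus follows from Propositions 7 and 11 below.

### A. Local Linearity of Near-Optimal Codes

The next proposition does not assume the form (1).

**Proposition 5.** *Let $S\in\mathbb R^n$ be a nondegenerate Gaussian vector, and let $X$ be a function of $S$ with finite moments of all orders. Let $Z,Z'$ be standard Gaussian vectors, independent of each other and of $S$. For $0<t\le1$ put*
$$Y=X+Z,\qquad V=(Y,\sqrt t\,S+Z'),\qquad e=S-\mathbb E[S|V],$$
*and let $\delta=\mathbb E\,\mathrm{KL}\big(P_{S|Y}\,\|\,\mathcal N(\mathbb E[S|Y],\mathbf I)\big)$. Then*
$$\mathbb E\,\mathrm{KL}\big(P_{e|V}\,\|\,\mathcal N(0,\mathbf I/(1+t))\big)\le\delta. \tag{6}$$
*Moreover, there is a $V$-measurable matrix $L$ such that, for every integer $J\ge2$,*
$$\mathbb E\|X-\mathbb E[X|V]-Le\|^2\le4J^J\delta+\frac{10\,\mathbb E\|X\|^2}{tJ}. \tag{7}$$

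*Remark 6.* Exactly Gaussian conditional laws with constant covariances in both directions are known to force an affine map, see for instance [16, Sec. SI.9]. Good codes give only $\delta=o(n)$, and digital codes show that the encoder can then be far from affine. By (7), it is still nearly affine given the channel output and a vanishing amount of side information per sample.

*Proof.* For $0\le s\le t$ and $0\le\gamma\le1$, let $V_{s,\gamma}=(\sqrt\gamma X+Z,\sqrt sS+Z')$. Let $\Phi_{SS},\Phi_{SX},\Phi_{XX}$ be the blocks of the conditional covariance of $(S,X)$ given $V_{s,\gamma}$, and put $m(s,\gamma)=\mathbb E\operatorname{tr}\Phi_{XX}$. The I-MMSE relation [17] and its second-order version [18], applied to the input $(S,X)$, give
$$\partial_s\mathsf h(S|V_{s,\gamma})=-\tfrac12\mathbb E\operatorname{tr}\Phi_{SS},\qquad \partial_\gamma\mathsf h(S|V_{s,\gamma})=-\tfrac12m,$$
$$\partial_s\mathbb E\operatorname{tr}\Phi_{SS}=-\mathbb E\|\Phi_{SS}\|^2,\quad \partial_\gamma\mathbb E\operatorname{tr}\Phi_{SS}=\partial_sm=-\mathbb E\|\Phi_{SX}\|^2,\quad \partial_\gamma m=-\mathbb E\|\Phi_{XX}\|^2 .$$
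The mean divergence of the posterior from the Gaussian law with the same mean and covariance $\mathbf I/(1+s)$ is
$$\mathcal D(s,\gamma)=-\mathsf h(S|V_{s,\gamma})+\frac n2\log\frac{2\pi}{1+s}+\frac{1+s}2\,\mathbb E\operatorname{tr}\Phi_{SS}\ \ge0 .$$
We have $\mathcal D(0,1)=\delta$ and
$$\partial_s\mathcal D=-\frac{\mathbb E\|(1+s)\Phi_{SS}-\mathbf I\|^2}{2(1+s)},\qquad 2\partial_\gamma\mathcal D=m-(1+s)\mathbb E\|\Phi_{SX}\|^2. \tag{8}$$
The first identity proves (6).

The posterior has a density, so $\Phi_{SS}$ is invertible. Let $\Gamma=\Phi_{SS}^{-1/2}\Phi_{SX}\Phi_{XS}\Phi_{SS}^{-1/2}$. Its nonzero eigenvalues are those of $\Phi_{XS}\Phi_{SS}^{-1}\Phi_{SX}\preceq\Phi_{XX}$, so $\|\Gamma\|\le\|\Phi_{XX}\|$.

The quantity $\rho(s,\gamma)=m-\mathbb E\operatorname{tr}\Gamma$ is the least mean square error in approximating $X$ by an affine function of $S$ with $V_{s,\gamma}$-measurable coefficients. We must bound $\rho(t,1)$. Since $V_{s,\gamma}$ is a degraded version of $V$, we have $\rho(t,1)\le\rho(s,\gamma)$. Using $\|\Phi_{SX}\|^2=\operatorname{tr}(\Phi_{SS}\Gamma)$, (8) and $s\le 1$, we get for every $\tau>0$
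$$\begin{aligned}\rho&=2\partial_\gamma\mathcal D+\mathbb E\operatorname{tr}\big[((1+s)\Phi_{SS}-\mathbf I)\Gamma\big]\\&\le2\partial_\gamma\mathcal D+\frac\tau2\mathbb E\|(1+s)\Phi_{SS}-\mathbf I\|^2+\frac1{2\tau}\mathbb E\|\Phi_{XX}\|^2\\&\le2(\partial_\gamma-\tau\partial_s)\mathcal D-\frac1{2\tau}\partial_\gamma m .\end{aligned} \tag{9}$$

We integrate (9) over a range of $\gamma$ in which $m$ changes little. Put $\mathcal P=\mathbb E\|X\|^2$. The function $m$ lies in $[0,\mathcal P]$ and decreases in $\gamma$. Hence there is $j\in\{1,\dots,J\}$ such that $\gamma_0=1-J^{-j}$ and $\gamma_1=1-J^{-j-1}$ satisfy
$$\int_0^t[m(s,\gamma_0)-m(s,\gamma_1)]\,ds\le t\mathcal P/J .$$
By (8), $-\partial_\gamma\mathcal D\le\mathbb E\|\Phi_{SX}\|^2=-\partial_sm$. Together with $\mathcal D(s,1)\le\delta$, this gives
$$\int_0^{t/2}\mathcal D(s,\gamma_1)\,ds\le t\delta/2+(1-\gamma_1)\mathcal P .$$
Let $\omega=\gamma_1-\gamma_0$ and $\tau=t/(2\omega)$. Integrate (9) over the parallelogram
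$$\{(s_0+\tau(\gamma_1-\gamma),\gamma):\ 0\le s_0\le t/2,\ \gamma_0\le\gamma\le\gamma_1\}.$$
The first term on the right of (9) is a total derivative along each line of fixed $s_0$, and $\mathcal D\ge0$. The second term is nonnegative, so its integral is at most the integral over $[0,t]\times[\gamma_0,\gamma_1]$. Therefore
$$\frac{t\omega}2\rho(t,1)\le t\delta+2(1-\gamma_1)\mathcal P+\frac{\omega\mathcal P}J .$$
Since $\omega\ge J^{-j}/2$, (7) follows. ∎

### B. Necessary Digitization

We need a notion of approximation that ignores matrices of small rank. Consider sequences of random matrices with dimensions $O(n)$. Let $\nu_\epsilon(F)$ be the expected number of singular values of $F$ that exceed $\epsilon$.

Call $F$ *negligible* if $\nu_\epsilon(F)=o(n)$ for every $\epsilon>0$. Call it *tame* if $\limsup_n\nu_\epsilon(F)/n\to0$ as $\epsilon\to\infty$. Write $F\approx G$ if $F-G$ is negligible. Weyl's inequalities [19] give
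$$\nu_{\epsilon+\epsilon'}(F+G)\le\nu_\epsilon(F)+\nu_{\epsilon'}(G),\qquad \nu_{\epsilon\epsilon'}(FG)\le\nu_\epsilon(F)+\nu_{\epsilon'}(G).$$
We use the following facts.

**(F1)** Sums and products of tame matrices are tame. The relation $\approx$ is an equivalence relation. It is preserved by taking submatrices and by multiplying by tame matrices on either side. A matrix is negligible if $\mathbb E\|F\|^2=o(n)$, and tame if $\mathbb E\|F\|^2=O(n)$.

**(F2)** Let $d(F,G)=\sum_i\min(\sigma_i(F-G),1)$, where the $\sigma_i$ are singular values. This is a metric by Rotfel'd's inequality [19], and $F\approx G$ if and only if $\mathbb E\,d(F,G)=o(n)$.

**(F3)** If $F\approx G$, then $\mathbb E\psi_x(FF^T)=\mathbb E\psi_x(GG^T)+o(n)$ for each fixed $x$. This follows from Weyl's inequality and $\mathbb E\psi_x(FF^T)=\int_0^{\sqrt x}2\epsilon\,\nu_\epsilon(F)\,d\epsilon$.

**(F4)** If $F\approx G$, $\mathbb E\|F\|^2=O(n)$ and $G$ is $U$-measurable, then $\mathbb E[F|U]\approx G$. Indeed, let $F'$ be a conditionally independent copy of $F$ given $U$, so that $F\approx G\approx F'$. By Cauchy–Schwarz, the expected nuclear norm of $F-F'$ is at most $\epsilon\,O(n)+(\nu_\epsilon(F-F')\,O(n))^{1/2}$ for every $\epsilon$, so it is $o(n)$. By Jensen's inequality the same holds for $F-\mathbb E[F|U]$.

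**(F5)** Suppose $S$ has independent Gaussian entries with variances bounded above and away from zero, and $I(S;U)=O(n)$. Then $\operatorname{Cov}(S|U)^{-1/2}$ is tame. Indeed, the Gaussian entropy bound gives $\mathbb E\log\det\operatorname{Cov}(S|U)\ge-O(n)$, and the expected trace is $O(n)$. So the eigenvalues $\eta_i$ satisfy $\mathbb E\sum_i\log^+(1/\eta_i)=O(n)$.

**Proposition 7.** *If $(D^*(P),P,B)$ is achievable by general codes, or by slot-wise codes, then $B\ge C-R_a$, with the corresponding groups in (5).*

*Remark 8.* The proof bounds the covariance of the analog signal twice, once by the channel profile and once by the source profile. The second bound would be easy if the receiver could decode $W$, but it need not be able to. Proposition 5 shows that it can nearly decode the slope $A_W$, and this is enough.

*Proof.* We may assume $B<\infty$. Then $\mathsf H(W)$ and $\mathbb E\|X\|^2$ are $O(n)$. Divide each sample in state $q$ by $\sqrt{\min(\lambda_q,\theta)}$. This preserves the form (1), and sample $i$ now has variance $1+a_i$.

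*Step 1: the posterior and the output are nearly Gaussian.* Let $\varepsilon_i$ be the MMSE of $S_i$ given $Y$, and let $\pi_j=\mathbb EX_j^2$. Let $\delta$ be as in Proposition 5, and let $\delta'=\mathrm{KL}(P_Y\|\mathcal N(0,\mathbf I+\operatorname{diag}\mathbf p))$. Direct calculation gives
$$\delta=I(S;Y)-\tfrac12\sum_i\log(1+a_i)+\tfrac12\sum_i(\varepsilon_i-1),$$
$$\delta'=\tfrac12\sum_j\log(1+p_j)-I(S;Y)+\tfrac12\sum_j\frac{\pi_j-p_j}{1+p_j}.$$
If $\lambda_i<\theta$, then $a_i=0$ and $\varepsilon_i\le1$. The distortion constraint therefore gives
$$\theta\sum_i(\varepsilon_i-1)\le\sum_i\min(\lambda_i,\theta)(\varepsilon_i-1)\le o(n).$$
Similarly, either $1+p_j=\mu h_j$, or $p_j=0$ and $\mu h_j\le1$. The energy constraint therefore gives
$$\mu\sum_j\frac{\pi_j-p_j}{1+p_j}\le\sum_j\frac{\pi_j-p_j}{h_j}\le o(n).$$
The terms $\frac12\sum_i\log(1+a_i)$ and $\frac12\sum_j\log(1+p_j)$ both equal $nC+o(n)$, and $\delta,\delta'\ge0$. Hence
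$$\delta=o(n),\qquad\delta'=o(n),\qquad I(S;Y)=nC+o(n). \tag{10}$$

*Step 2: the channel bound.* We use Talagrand's inequality [20]: a law at divergence $\eta$ from a Gaussian with covariance at most $\sigma^2\mathbf I$ can be coupled with that Gaussian at mean square distance at most $2\sigma^2\eta$. Applied to $Y$, with Cauchy–Schwarz, it gives $\sum_j|\pi_j-p_j|=o(n)$.

Fix a group $c$ and $x>0$. In (4), take the projection on the coordinates with $p_j\le x$. We obtain
$$\mathbb E\,\psi_x(\operatorname{Cov}(X^c|W))\le\psi_x(\mathbf p^c)+o(n). \tag{11}$$

*Step 3: the receiver nearly knows the slope.* Let $J\to\infty$ so slowly that $J^J\delta=o(n)$, and set $t=J^{-1/2}$. By Proposition 5,
$$X=\mathbb E[X|V]+Le+r,\qquad\mathbb E\|r\|^2=o(n). \tag{12}$$
Let $\Sigma'=\operatorname{Cov}(S|W,V)$. Given $(W,V)$, the vectors $r$ and $X$ are affine in $S$, with slopes $A_W-L$ and $A_W$. Hence
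$$\mathbb E\|(A_W-L)\Sigma'^{1/2}\|^2\le\mathbb E\|r\|^2,\qquad \mathbb E\|A_W\Sigma'^{1/2}\|^2\le\mathbb E\|X\|^2 .$$
Since $I(S;W,V)=O(n)$, the matrix $\Sigma'^{-1/2}$ is tame by (F5). Thus $L\approx A_W$, and both are tame.

*Step 4: revealing the slope costs $o(n)$ nats.* For a matrix $F$, define a law on the values of $W$ by
$$\varphi(w|F)=\frac{\Pr(W=w)\exp(-\Lambda\,d(F,A_w))}{\mathcal Z(F)},$$
where $\mathcal Z(F)$ normalizes. Draw $U$ from $\varphi(\cdot|A_W)$ using fresh randomness.

The divergence of $\varphi(\cdot|A_w)$ from the law of $W$ is nonnegative, and $\mathcal Z(A_w)\ge\Pr(W=w)$. It follows that
$$\Lambda\,\mathbb E\,d(A_W,A_U)\le-\mathbb E\log\mathcal Z(A_W)\le\mathsf H(W).$$
Since $L$ is $V$-measurable, the triangle inequality for $d$ gives
$$I(S;U|V)\le\mathbb E\log\frac{\varphi(U|A_W)}{\varphi(U|L)}\le2\Lambda\,\mathbb E\,d(A_W,L).$$
Let $\Lambda\to\infty$ slowly enough. By (F2), we then have both $A_U\approx A_W$ and $I(S;U|V)=o(n)$.

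By (6), the mean divergence of $P_{e|U,V}$ from $\mathcal N(0,\mathbf I/(1+t))$ is at most $\delta+I(S;U|V)=o(n)$. Apply Talagrand's inequality conditionally on $(U,V)$, and recall that $t\to0$. This yields a vector $g\sim\mathcal N(0,\mathbf I)$, *independent of $(U,V)$*, with $\mathbb E\|e-g\|^2=o(n)$.

*Step 5: two correlations.* Given $U$, or given $(U,V)$, the entries of $g$ are orthonormal. By Bessel's inequality, $\|\mathbb E[\zeta g^T|\cdot]\|^2\le\mathbb E[\|\zeta\|^2|\cdot]$ for any random vector $\zeta$. Hence, under either conditioning,
$$\mathbb E[eg^T|\cdot]\approx\mathbf I,\qquad\mathbb E[rg^T|\cdot]\approx0 .$$
Functions of $V$, such as $Y$, $\mathbb E[X|V]$ and $\mathbb E[S|V]$, are conditionally uncorrelated with $g$. So (12) gives
$$-\mathbb E[Zg^T|U,V]=\mathbb E[Xg^T|U,V]=L\,\mathbb E[eg^T|U,V]+\mathbb E[rg^T|U,V]\approx L\approx A_U .$$
The left side has mean square norm $O(n)$, so (F4) applies. We conclude that
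$$F:=-\mathbb E[Zg^T|U]\approx A_W,\qquad\Theta:=\mathbb E[Sg^T|U]=\mathbb E[eg^T|U]\approx\mathbf I. \tag{13}$$

*Step 6: the source bound.* Fix a group $c$. In this step, restrict $S,g,Z$ to its coordinates and $F,\Theta,A_W$ to the corresponding blocks. Relations (13) still hold.

Let $G=\mathbb E[SS^T|U]$. The matrix $G^{1/2}$ is tame by (F1). So is $G^{-1/2}$, by (F5), because $G\succeq\operatorname{Cov}(S|U)$ and $I(S;U)\le\mathsf H(W)$.

The noise $Z$ is independent of $(S,U)$. Given $U$, the entries of $G^{-1/2}S$ and of $Z$ therefore form one orthonormal family. Bessel's inequality, applied to linear functionals of $g$, gives
$$\Theta^TG^{-1}\Theta+F^TF\preceq\mathbf I.$$
Equivalently,
$$G^{1/2}F^TFG^{1/2}\preceq G-\Xi^T\Xi,\qquad\text{where }\ \Xi=G^{-1/2}\Theta G^{1/2}\approx\mathbf I .$$
Let $\Pi$ project on the coordinates with $a_i\le x$. By (F3),
$$\mathbb E\|\Xi\Pi\|^2\ge\mathbb E\psi_1(\Xi\Pi\Xi^T)=\operatorname{tr}\Pi-o(n).$$
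The matrices $FGF^T$ and $G^{1/2}F^TFG^{1/2}$ have the same nonzero eigenvalues. Using (4) and $\mathbb EG=\mathbf I+\operatorname{diag}\mathbf a^c$, we obtain
$$\mathbb E\psi_x(FGF^T)\le\mathbb E\operatorname{tr}(\Pi G)-\mathbb E\|\Xi\Pi\|^2+x\operatorname{tr}(\mathbf I-\Pi)\le\psi_x(\mathbf a^c)+o(n).$$

Now let $\Sigma_W=\operatorname{Cov}(S|W)$. Because $A_W$ is block diagonal across groups, $\operatorname{Cov}(X^c|W)=A_W\Sigma_WA_W^T$. We have $A_W\Sigma_W^{1/2}\approx F\Sigma_W^{1/2}$. The Markov chain $U-W-S$ gives $\mathbb E[\Sigma_W|U]\preceq G$. By (F3) and the concavity and monotonicity of $\psi_x$,
$$\mathbb E\psi_x(\operatorname{Cov}(X^c|W))=\mathbb E\psi_x(F\Sigma_WF^T)+o(n)\le\mathbb E\psi_x(FGF^T)+o(n)\le\psi_x(\mathbf a^c)+o(n). \tag{14}$$

*Step 7: conclusion.* The Gaussian entropy bound and (4) give
$$I(S;Y)\le\mathsf H(W)+I(S;Y|W)\le\mathsf H(W)+\frac12\sum_c\int_0^\infty\frac{\mathbb E\psi_x(\operatorname{Cov}(X^c|W))}{(1+x)^2}dx .$$
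Each numerator is at most $\mathbb E\|X\|^2=O(n)$, uniformly in $x$. Divide by $n$ and apply the reverse Fatou lemma with (10), (11) and (14). The result is $C\le B+R_a$. ∎

### C. An Optimal Class of Codes

We first build a code for one block. It produces a source index $w$ and carries a channel index $v$, and the two need not be equal. Index lengths are given in nats and are rounded to whole bits.

**Proposition 9.** *Let $\mathbf a\in\mathbb R_+^n$ and $\mathbf p\in\mathbb R_+^{bn}$ have entries in a fixed finite set. Partition their coordinates into a bounded number of cells on which they are constant. Let $S\sim\mathcal N(0,\mathbf I+\operatorname{diag}\mathbf a)$, fix $\epsilon>0$, and put*
$$\ell_s=\frac12\int_0^\infty\frac{[\psi_x(\mathbf a)-\psi_x(\mathbf p)]^+}{(1+x)^2}dx,\qquad\ell_t=\frac12\int_0^\infty\frac{[\psi_x(\mathbf p)-\psi_x(\mathbf a)]^+}{(1+x)^2}dx .$$
*There are a random source codebook, defining an index $w(S)$ of length $\ell_s+\epsilon n$, and an independent random channel codebook, with the following properties. Let $v$ be any index of length $(\ell_t-\epsilon n)^+$, chosen without reference to the channel codebook or the noise.*

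*(a) Given $(w,v)$, the signal $X$ is affine in $S$. Its squared norm on each channel cell is always at most $\sum_jp_j+o(n)$, the sum being over that cell.*

*(b) With probability $1-o(1)$, uniformly in the choice of $v$, the receiver recovers $v$ from $Y$, and from $(Y,v,w)$ it estimates $S$ with squared error on each source cell at most the size of the cell plus $o(n)$.*

*Remark 10.* The index $w$ selects the subspace from which the analog signal is read, and $v$ selects the subspace in which it is sent. Each analog signal can be strongly anisotropic while the average over indices has the water-filling profile. The use of the Schur–Horn theorem to meet such profiles is familiar from sequence design [21].

*Proof.* *A Gaussian reference system.* The function $x\mapsto\min\{\psi_x(\mathbf a),\psi_x(\mathbf p)\}$ is concave and piecewise linear. It vanishes at $0$, has integer slopes in $[0,\min(n,bn)]$, and is constant beyond the largest entry of $\mathbf a$ and $\mathbf p$. It therefore equals $\psi_x(\boldsymbol\xi)$ for a vector $\boldsymbol\xi$ with at most $\min(n,bn)$ bounded positive entries.

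Choose $\bar x$ so that the numbers $d_i=\min(a_i,\bar x)$ have the same sum as $\boldsymbol\xi$. Then $\psi_x(\mathbf d)=\psi_{\min(x,\bar x)}(\mathbf a)\ge\psi_x(\boldsymbol\xi)$ for all $x$. This says that $\boldsymbol\xi$, padded with zeros, majorizes $\mathbf d$. By the Schur–Horn theorem [22], there is a matrix $O_s$ with orthonormal columns such that $O_s\operatorname{diag}(\boldsymbol\xi)O_s^T$ has diagonal $\mathbf d\le\mathbf a$. In the same way there is $O_t$ such that $O_t\operatorname{diag}(\boldsymbol\xi)O_t^T$ has a diagonal $\mathbf d'\le\mathbf p$.

Put $\bar s_i=\sqrt{a_i-d_i}$, $u_j=\sqrt{p_j-d'_j}$, and
$$\Sigma=\mathbf I+O_s\operatorname{diag}(\boldsymbol\xi)O_s^T,\qquad A=O_t\operatorname{diag}\Big(\sqrt{\xi_i/(1+\xi_i)}\Big)O_s^T .$$
Then $A$ is a contraction, $\Sigma^{-1}+A^TA=\mathbf I$, and $A\Sigma A^T=O_t\operatorname{diag}(\boldsymbol\xi)O_t^T$. Define
$$S^0\sim\mathcal N(\bar s,\Sigma),\quad X^0=u+A(S^0-\bar s),\quad Y^0=X^0+Z,\quad\hat S^0=\bar s+A^T(Y^0-u).$$
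The entries of $S^0$ have second moments $1+a_i$, and those of $X^0$ have second moments $p_j$. The error $S^0-\hat S^0=\Sigma^{-1}(S^0-\bar s)-A^TZ$ is standard Gaussian.

Let $\imath$ be the log-likelihood ratio of the law of $S^0$ with respect to $\mathcal N(0,\mathbf I+\operatorname{diag}\mathbf a)$. Let $\jmath$ be that of $Y^0$ with respect to $\mathcal N(0,\mathbf I+\operatorname{diag}\mathbf p)$. Since the second moments match, (4) gives
$$\mathbb E\,\imath(S^0)=\tfrac12\sum_i\log(1+a_i)-\tfrac12\sum_i\log(1+\xi_i)=\ell_s,\qquad\mathbb E\,\jmath(Y^0)=\ell_t .$$

*Typical sets.* Put $\eta=n^{2/3}$. Call a source vector *regular* if its squared norm on each cell is within $\eta$ of $\sum(1+a_i)$. Define regular output vectors likewise, with $\sum(1+p_j)$. Let $\mathcal T'$ be the set of regular $y$ with $\jmath(y)\ge\ell_t-\eta$.

Let $\mathcal T$ be the set of regular $s$ with $\imath(s)\le\ell_s+\eta$ that satisfy two more conditions, given $S^0=s$:

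- On each cell, the squared norm of $X^0$ is at most $\sum p_j+\eta$.
- With probability at least $1-n^{-1/6}$, we have $Y^0\in\mathcal T'$ and the squared error on each cell is at most its size plus $\eta$.

All these statistics are quadratic polynomials in Gaussian variables, with variance $O(n)$. By the inequalities of Chebyshev and Markov, $\Pr(S^0\in\mathcal T)\to1$. A change of measure then gives $\Pr(S\in\mathcal T)\ge\frac12\exp(-\ell_s-\eta)$ for large $n$.

*Encoding.* The source codebook consists of independent Haar elements $\mathsf G_w$ of the product of the orthogonal groups of the source cells. One index is reserved for failure. The channel codebook consists of independent Haar elements $\mathsf F_v$ of the corresponding product for the channel cells.

The law of $S$ is invariant under the first product. Some orbit of regular vectors therefore has at least a fraction $\frac12\exp(-\ell_s-\eta)$ of its points in $\mathcal T$. Rescale $S$ cell by cell to a point $\tilde S$ on this orbit. If $S$ is regular, then $\|S-\tilde S\|=O(n^{1/3})$.

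With probability $1-o(1)$, $S$ is regular and some $w$ has $\mathsf G_w\tilde S\in\mathcal T$. In that case take the first such $w$ and send
$$X=\mathsf F_v\big(u+A(\mathsf G_wS-\bar s)\big).$$
Otherwise use the failure index and send $X=0$. This proves (a).

*Decoding.* Up to an error of norm $O(n^{1/3})$, the vector $\mathsf F_v^{-1}Y$ is the output of the reference system with input $\mathsf G_w\tilde S$. The receiver looks for the unique $v'$ for which $\mathsf F_{v'}^{-1}Y$ is within this distance of $\mathcal T'$. The true index passes the test with probability $1-o(1)$.

Condition on $v$ and on an output $Y$ for which it passes, and let $v'\ne v$. The vector $\mathsf F_{v'}^{-1}Y$ has independent uniform directions on the cells. Replace its cell norms by those of an independent $\mathcal N(0,\mathbf I+\operatorname{diag}\mathbf p)$ vector. The result has exactly that Gaussian law. With probability at least $1/2$, independently of $\mathsf F_{v'}$, the replacement moves the vector by $O(n^{1/3})$.

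Within distance $O(n^{1/3})$ of $\mathcal T'$ we have $\jmath\ge\ell_t-O(n^{5/6})$. By Markov's inequality for $\exp(\jmath)$, the index $v'$ passes with probability at most $2\exp(-\ell_t+O(n^{5/6}))$. A union bound shows that $v$ is recovered with probability $1-o(1)$.

Finally, set $\hat S=\mathsf G_w^{-1}\big(\bar s+A^T(\mathsf F_v^{-1}Y-u)\big)$. Its error differs by $O(n^{1/3})$ from a cell-wise rotation of the reference error. This proves (b). ∎

**Proposition 11.** *Let $a,p\ge0$ be functions of the state $(Q,H)$ with $\mathbb E\log(1+a)\le b\,\mathbb E\log(1+p)$, and let $\beta=\min(1,b)$. Then slot-wise codes achieve*
$$D=\mathbb E\frac{\lambda_Q}{1+a},\qquad P=\mathbb E\frac pH,\qquad B=\mathbb E\Big[\frac12\log(1+a)-\frac\beta2\log\Big(1+\frac{\min(a,bp)}\beta\Big)\Big]. \tag{15}$$
*Moreover, $(D^*(P),P,C-R_a)$ is achievable in both the general and the slot-wise case.*

*Remark 12.* The slot-wise encoder is causal. It keeps the data queue of [1] and adds an analog path that bypasses it. The arrivals and the offered service depend only on the current state and have negative mean drift, so the queue is stable.

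*Proof.* By closedness, we may increase $p$ slightly and assume that the rate inequality is strict.

In each slot, scale the samples to variance $1+a$ and apply Proposition 9 with $n=M$ and fresh codebooks. Unit error after scaling corresponds to distortion $\lambda_Q/(1+a)$. Append the bits of $w_k$ to a first-in first-out queue. Take $v_k$ from the head of the queue, padding with zeros if necessary.

By (4),
$$\ell_t-\ell_s=\tfrac M2[b\log(1+p)-\log(1+a)].$$
So for small $\epsilon$ and large $M$, the mean service exceeds the mean arrival. For fixed $M$, all but $o(K)$ of the indices leave the queue by slot $K$.

The receiver stores $Y_k$ and reconstructs $S_k$ once $w_k$ has arrived. The positions of all bits in the queue are determined by the states, so errors do not propagate. A slot offers either no service or a number of bits of order $M$. Each $w_k$ is therefore carried by a bounded number of slots, and each delivered block is reconstructed as in Proposition 9(b) with probability tending to one as $M\to\infty$.

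Project each estimate on a ball of radius $O(\sqrt M)$ that contains the regular vectors. By Cauchy–Schwarz, failures then add a vanishing amount to the distortion. The bounds on energy and index length hold for all codebooks, so we can fix codebooks with at most the average distortion.

Given $W=(w_1,\dots,w_K)$, each $X_k$ is affine in $S_k$. Also
$$\min\{\min(a,x),\,b\min(p,x)\}=\beta\min\{x,\,\min(a,bp)/\beta\},$$
so $\ell_s/M$ is the bracket in (15). Letting $K\to\infty$, then $M\to\infty$, then $\epsilon\to0$ proves (15). The water-filling profiles give the slot-wise claim.

For general codes, use the water-filling profiles with $p$ slightly increased. Apply Proposition 9 once to all $K$ slots, with one source cell and one channel cell per state. Then $\ell_t-\ell_s$ is positive and of order $n$, so for small $\epsilon$ we can take $v=w$. Failures are handled as above. The rate $\ell_s/n$ tends to $C-R_a$ as $K\to\infty$ and the increase in $p$ vanishes. ∎

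### D. Numerical Results

We compare (3) with two simpler classes of codes when the states are constant. Digital codes need rate $C$. Codes in which $A_w$ does not depend on $w$ need exactly $(1-\min(b,1/b))\,C$.

The latter rate is attained by the classical schemes [5], [7]. To see that it is necessary, note that (10) and Talagrand's inequality fix the energy of $X$, and of the estimation error, in every deterministic subspace up to $o(n)$.

- If $b>1$, the range of $A$ lies in a fixed $n$-dimensional subspace. Hence $I(S;Y|W)\le nC/b+o(n)$.
- If $b<1$, let $S_\perp$ be the projection of $S$ on a $(1-b)n$-dimensional subspace of the kernel of $A$. Then $n(1-b)C-o(n)\le I(S_\perp;Y)\le I(S_\perp;W|S-S_\perp)\le\mathsf H(W)$.

The table gives the three rates in bits per sample, for a source of unit variance. The distortion $0.8$ is the target used in [1].

| $D$ | $b$ | Digital | Fixed analog path | Optimum (3) |
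|---|---|---|---|---|
| 0.8 | 0.2 | 0.161 | 0.129 | 0.044 |
| 0.8 | 0.5 | 0.161 | 0.080 | 0.015 |
| 0.8 | 2 | 0.161 | 0.080 | 0.008 |
| 0.8 | 5 | 0.161 | 0.129 | 0.013 |
| 0.1 | 0.2 | 1.661 | 1.329 | 1.109 |
| 0.1 | 5 | 1.661 | 1.329 | 0.675 |

For fixed $b\ne1$ and $C\to0$, (3) gives $B^*=|1-1/b|\,C^2+O(C^3)$. The other two rates are linear in $C$, so the saving is by an unbounded factor at low power.

## IV. Energy-Distortion Optimization

A sensor that pays for digitization may prefer to operate below the rate in (2). In this section we solve this problem for $b\ge1$ and slot-wise codes.

**Theorem 13.** *In the model of Sec. II with $b\ge1$, a triple $(D,P,B)$ is achievable by slot-wise codes if and only if there are functions $a,p\ge0$ of the state $(Q,H)$ such that*
$$\mathbb E\frac{\lambda_Q}{1+a}\le D,\quad\mathbb E\frac pH\le P,\quad\mathbb E\log(1+a)\le b\,\mathbb E\log(1+p),\quad\frac12\,\mathbb E\log^+\frac{1+a}{1+bp}\le B. \tag{16}$$

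*Remark 14.* Suppose each digitized nat costs energy $\kappa>0$, and the sensor harvests on average $\mathcal E>0$ per sample. With an infinite battery, energy neutrality reduces to an average constraint [1, Sec. III-A], which here reads $bP+\kappa B\le\mathcal E$. The least energy-neutral distortion over all slot-wise hybrid codes is then the minimum of $D$ under this constraint and (16).

In the digital design of [1], the source allocation depends only on $Q$ and the channel allocation only on $H$. The last condition in (16) couples the two within each slot.

For constant states the least distortion is
$$\lambda_q\min_{0\le y\le\mathcal E}\ \max\Big\{\Big(1+\frac{hy}b\Big)^{-b},\ \frac{\exp(-2(\mathcal E-y)/\kappa)}{1+hy}\Big\},$$
where $y=bP$. Both terms are log-convex in $y$, and for $b>1$ the second is the larger at $y=\mathcal E$. Differentiating there shows that, for $b>1$, purely analog transmission is optimal exactly when $\kappa\ge2(\mathcal E+1/h)$.

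*Proof of Theorem 13.* Sufficiency is (15) with $\beta=1$.

For necessity, let the group of state $c=(q,h)$ contain $n_c$ samples. Define $a_c\ge0$ so that their average MMSE is $\lambda_q/(1+a_c)$, and let $p_c=\mathbb E\|X^c\|^2/(bn_c)$. For any set $\mathcal K$ of states, the Gaussian rate-distortion bound gives
$$\sum_{c\in\mathcal K}\frac{n_c}2\log(1+a_c)\le I(S^{\mathcal K};Y).$$
When $\mathcal K$ contains all states, the right side is at most $\sum_c\frac{bn_c}2\log(1+p_c)$. Together with the energy constraint, this shows that $a_c$ and $p_c$ are bounded. Along a subsequence they converge to limits that satisfy the first three conditions in (16).

For general $\mathcal K$, let $S'$ denote the samples outside $\mathcal K$. They are independent of $S^{\mathcal K}$, so
$$I(S^{\mathcal K};Y)\le I(S^{\mathcal K};W,Y|S')\le\mathsf H(W)+I(S^{\mathcal K};Y|W,S').$$
Given $(W,S')$, the signals outside $\mathcal K$ are known. Each $X^c$ with $c\in\mathcal K$ lies in a known affine subspace of dimension at most $n_c$. The Gaussian entropy bound and Jensen's inequality bound the last term by $\sum_{c\in\mathcal K}\frac{n_c}2\log(1+bp_c)$.

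Take $\mathcal K$ to be the set of states whose limits satisfy $a_c>bp_c$. This gives the fourth condition. ∎

## V. Conclusions

For Gaussian sources and Gaussian fading channels with finitely many known states, we determined the least entropy that the pieces of a piecewise-affine encoder must have in order to reach the Shannon limit. It is a distance between the two water-filling profiles, and it is attained by letting the digital bits steer the analog path. For $b\ge1$ and no analog storage, we also found the whole distortion-power-digitization region and the resulting energy allocation.

Below the rate (2), the optimal distortion remains open for $b<1$, and also for varying states with analog storage. We also do not know whether circuits with few comparator decisions can approach the entropy bound.
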